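# A note on the slow directions of iterative single-index fitting under log-concave designs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The iterative divide-and-conquer method for single-index models alternates between smoothing along the current index and a least squares update. Under smoothness conditions, its population version is locally a linear recursion. We ask how many eigenvalues of this recursion can be appreciable when there are many covariates. For log-concave designs and links whose squared derivative has a log-concave envelope of comparable mean, the $k$-th eigenvalue is $O(k^{-5}\log^2k)$, uniformly in the dimension and the index direction. This order is attained. The result follows from a theorem on conditional means of log-concave vectors given $d$ linear forms. The worst-case order is $k^{-3}$ up to logarithms for $d=2$, and exactly $k^{-(d+1)/(d-1)}$ for fixed $d\ge3$. With $M$ blocks, optimal polynomial extrapolation of the centred, linearised recursion needs $(1+o(1))\log M/(10\log\log M)$ rounds in the worst case.

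**KEYWORDS** Single-index model; divide-and-conquer method; log-concave distribution; linearity condition

## 1. Introduction

Single-index models reduce a regression on many covariates to a regression on one linear combination of them. We consider
$$Y=g_0(X_1+Z^\top\gamma_0)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\tag{1}$$
where $X=(X_1,Z^\top)^\top\in\mathbb R^p$ and the link $g_0$ is unknown. Write $U=X_1+Z^\top\gamma_0$ and $m(u)=E(Z\mid U=u)$.

For data divided into $M$ blocks, Jiang and Peng (2023) proposed an iteration that smooths along the current index and then updates $\gamma$ by least squares. The update treats the fitted link as fixed, although the link fitted in the next round absorbs part of the change. The size of this effect is determined by $m$. Alternating procedures of this kind generally converge linearly. Andresen and Spokoiny (2016) bounded their rate by the largest correlation between parameter and nuisance scores. Here we study the whole spectrum of these correlations: *how many slow directions can the iteration have?*

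After a simple centring there are none if $m$ is affine, which is the linearity condition of Li (1991). Hall and Li (1993) and Leeb (2013) showed that this condition holds approximately for most directions in high dimension. The true index, however, need not be a typical direction. For log-concave laws, dimension-free moment and Poincaré inequalities hold in every direction; see Balasubramanian and Kasiviswanathan (2026) for recent results. We know of no earlier result on the decay of the spectrum of $\operatorname{Cov}\{m(U)\}$.

This paper determines that decay in the worst case over log-concave laws. The main observation is that the vector-valued function $m$ can be interpolated, in Euclidean norm, almost as accurately as the scalar convex function $-\log f_U$, where $f_U$ is the density of $U$. The number of covariates therefore plays no role. With several indices the exponent changes form at $d=2$. The same transition occurs in the metric entropy of convex functions (Gao & Wellner, 2017) and in log-concave density estimation (Kim & Samworth, 2016), and we borrow the use of boundary caps from that literature.

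Section 2 states the results. Section 3 gives examples, which prove the lower bounds. Section 4 contains final remarks, and the remaining proofs are in the Appendix.

## 2. Methodology and main results

### 2.1. The population iteration

Let $U_\gamma=X_1+Z^\top\gamma$ and $G_\gamma(u)=E(Y\mid U_\gamma=u)$. The population version of equation (6) of Jiang and Peng (2023) regresses $Y-G_\gamma(U_\gamma)$ on $G_\gamma'(U_\gamma)Z$ and adds the coefficient to $\gamma$. Call the result $\tilde T(\gamma)$.

We also use a centred update $T(\gamma)$. It includes the two further regressors $G_\gamma'(U_\gamma)$ and $G_\gamma'(U_\gamma)U_\gamma$, and discards their coefficients. Its sample version uses the same kernel sums as the original.

Let $L(U)$ be the affine least squares fit of $Z$ on $U$ with weight $g_0'(U)^2$. With $a^{\otimes2}=aa^\top$, put
$$\Sigma=E[g_0'(U)^2Z^{\otimes2}],\quad \Sigma_0=E[g_0'(U)^2\{Z-L(U)\}^{\otimes2}],\quad V=E[g_0'(U)^2\{Z-m(U)\}^{\otimes2}],$$
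$$\tilde A=I-\Sigma^{-1}V,\qquad A=I-\Sigma_0^{-1}V.\tag{2}$$
We use the following conditions.

- **(C1)** $X$ has a log-concave density.
- **(C2)** There are a log-concave function $w\ge g_0'^2$ and a constant $B\ge1$ with $0<Ew(U)\le B\,Eg_0'(U)^2<\infty$.
- **(C3)** $g_0'$ is Lipschitz and $G_\gamma$ is differentiable. As $\gamma\to\gamma_0$, $G_\gamma'(U_\gamma)\to g_0'(U)$ and $E(Z\mid U_\gamma)\to m(U)$ in $L^4$.

**Remark 2.1.** The identity, logistic, probit and complementary log-log links satisfy (C2) with $B=1$. Any link with bounded derivative and $Eg_0'(U)^2>0$, monotone or not, satisfies it with $w$ constant. Condition (C3) is used only in the next proposition.

**Proposition 2.1.** *Under (C1)–(C3), as $\gamma\to\gamma_0$,*
$$\tilde T(\gamma)-\gamma_0=\tilde A(\gamma-\gamma_0)+o(|\gamma-\gamma_0|),\qquad T(\gamma)-\gamma_0=A(\gamma-\gamma_0)+o(|\gamma-\gamma_0|).$$

The matrix $\tilde A$ vanishes only if $g_0'(U)m(U)=0$ almost surely. Thus the squaring of the error in each round, which is used in the proof of Theorem 2.1 of Jiang and Peng (2023), fails in general already at the population level.

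### 2.2. The spectrum

We first treat the unweighted problem with any number of indices. Let $(U,Z)\in\mathbb R^d\times\mathbb R^{p-d}$ have a log-concave density, and define $L,\Sigma_0,V,A$ as above with weight one. The eigenvalues $\rho_1\ge\rho_2\ge\cdots$ of $A$ lie in $[0,1)$, and we set $\rho_k=0$ for $k>p-d$. They are the squared canonical correlations between $Z-L(U)$ and the square-integrable functions of $U$. Define
$$R_d(k)=\begin{cases}k^{-5}\log^2(k+1),&d=1,\\ k^{-3}\log^5(k+1),&d=2,\\ k^{-(d+1)/(d-1)},&d\ge3.\end{cases}$$

**Theorem 2.2.** *There are constants $c_d,C_d>0$, depending only on $d$, with the following properties.*

*(i) For every $p$, every log-concave density of $(U,Z)$ and every $k\ge1$,*
$$\frac{\rho_k}{1-\rho_k}\le C_dR_d(k).$$

*(ii) For every $k\ge1$ there is a log-concave density, with $p\le k+2d+1$, for which $\rho_k\ge c_dR_d(k)$ if $d\ne2$, and $\rho_k\ge c_2k^{-3}$ if $d=2$.*

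**Corollary 2.3.** *(a) In model (1), under (C1) and (C2), the eigenvalues of the matrix $A$ in (2) satisfy*
$$\frac{\rho_k}{1-\rho_k}\le CB^3\,\frac{\log^2(k+1)}{k^5},$$
*where $C$ is an absolute constant. The $(k+2)$-th eigenvalue of $\tilde A$ is at most $\rho_k$.*

*(b) Let $X$ be log-concave with identity covariance. Suppose $Y$ is conditionally independent of $X$ given $d$ linear forms in $X$. Then the $(d+k)$-th eigenvalue of $\operatorname{Cov}\{E(X\mid Y)\}$ is at most $C_dR_d(k)$.*

Part (a) also has a meaning in terms of information. With independent $N(0,\sigma^2)$ errors, $V/\sigma^2$ is the efficient information for $\gamma_0$ when the link is unknown (see Ichimura, 1993, for the corresponding estimator). The matrix $\Sigma_0/\sigma^2$ is the efficient information when the link is known up to an affine change of its argument. So $\rho_k$ is the fraction of information lost in the $k$-th worst direction. For fixed $B$, the number of directions that lose more than a fraction $\eta$ is
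$$O\{\eta^{-1/5}\log^{2/5}(1/\eta)\}\qquad(\eta\to0),$$
however many covariates there are. By Theorem 2.2(ii), this order is attained with the identity link.

Part (b) bounds the spurious eigenvalues of sliced inverse regression without a linearity condition and without any condition on the link.

### 2.3. Extrapolation and the number of rounds

A pilot estimator computed from one block has an error larger than the full-sample error by a factor of order $\sqrt M$. For fixed $B$, Corollary 2.3 and Example 3.2 show that the recursion $e\mapsto Ae$ needs of order $\log M$ rounds in the worst case to remove this factor.

Suppose instead that each new iterate may be any affine combination of earlier iterates and their images under $T$. After $Q$ rounds the linearised error is $P(A)e$, where $\deg P\le Q$ and $P(1)=1$. With $\|e\|_V^2=e^\top Ve$, define
$$\mathcal E_Q=\sup\ \sup_{e\ne0}\ \min_{\deg P\le Q,\ P(1)=1}\frac{\|P(A)e\|_V}{\|e\|_V}.$$
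The first supremum is over all dimensions, designs and links satisfying (C1) and (C2) with a given $B$. Conjugate gradients preconditioned by $\Sigma_0$ attain the minimum with $Q+1$ evaluations of the linear map, without knowing the eigenvalues.

**Theorem 2.4.** *There are an absolute constant $c>0$ and a constant $C_B$ such that, for all $Q\ge1$,*
$$\left(\frac{c}{Q^5}\right)^Q\le\mathcal E_Q\le\left(\frac{C_B\log^2(Q+1)}{Q^5}\right)^Q.$$
*Hence, for fixed $B$ and $M\to\infty$, the least $Q$ with $\mathcal E_Q\le M^{-1/2}$ is*
$$(1+o(1))\frac{\log M}{10\log\log M}.$$

## 3. Examples

The first example illustrates Proposition 2.1. The next two prove Theorem 2.2(ii), and the last is used for Theorem 2.4. When $d=1$, a law of $(U,Z)$ is realised in model (1) by taking $X_1=U$, $\gamma_0=0$ and the identity link.

Write $\Delta=\Sigma_0-V$. With weight one, $\Delta=E\{m(U)-L(U)\}^{\otimes2}$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ with support in $(-1/2,1/2)$ and $\chi(0)=1$. Constants $c,C$ depend at most on $d$.

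### 3.1. Example 1: a Gaussian design

The third simulation of Jiang and Peng (2023) has standard normal $X_1,Z$ with correlation $1/2$, $\gamma_0=2$ and $g_0(u)=\sin(0.75u)$. Here $m(u)=5u/14$ and $\operatorname{Var}(Z\mid U)=3/28$. The weighted second moment of $U$ is about $6.96$. Therefore $\tilde A\approx0.89$, whereas $A=0$.

### 3.2. Example 2: one index

Let $\ell=2+\log k$, $u_j=(j-1/2)/k$ and $\ell_j(u)=\ell-|u-u_j|$ for $j=1,\dots,k$. Take the density proportional to $\exp(-\sum_jz_j)$ on the convex set
$$\{0\le u\le1,\quad 0\le z_j\le\ell_j(u)\ \text{ for all }j\}.$$
Then $f_U$ is proportional to $\prod_j(1-e^{-\ell_j})\in[1-1/e,1]$. Given $U$, the $Z_j$ are independent truncated exponentials. Hence $V\preceq I$ and
$$m_j=\mu\circ\ell_j,\qquad \mu(s)=1-\frac{s}{e^s-1}.$$
Put $a=\mu'(\ell)$. Direct differentiation gives $a\ge c\ell/k$, and $|\mu''|\le C_1a$ on $[\ell-1,\ell]$ for an absolute $C_1\ge1$. As a measure on $(0,1)$,
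$$m_j''=-2a\,\delta_{u_j}+\mu''(\ell_j(u))\,du.$$

Let $\chi_i(u)=\chi\{C_1k(u-u_i)\}$ and $h_i=\chi_i''/f_U$. The $h_i$ have disjoint supports, are orthogonal to affine functions in $L^2(f_U)$, and satisfy $Eh_i(U)^2\le Ck^3$. Integration by parts gives
$$E\{m_j(U)h_i(U)\}=-2a\,\mathbf 1\{i=j\}+e_{ij},\qquad |e_{ij}|\le a/k.$$
The matrix $(e_{ij})$ has operator norm at most $a$. By Bessel's inequality, for all $\xi\in\mathbb R^k$,
$$\xi^\top\Delta\xi\ge\sum_i\frac{[E\{\xi^\top m(U)h_i(U)\}]^2}{Eh_i(U)^2}\ge\frac{ca^2}{k^3}|\xi|^2.$$
Since $V\preceq I$, all $k$ eigenvalues of $A$ are at least $ck^{-5}\log^2(k+1)$.

### 3.3. Example 3: several indices

Let $d\ge2$ and $\delta=ck^{-2/(d-1)}$. For small $c$, the unit ball of $\mathbb R^d$ contains $k+d+1$ disjoint caps $\{u^\top n_j>1-\delta\}$, where $|n_j|=1$. Define the convex functions
$$\psi_j(u)=(u^\top n_j-1+\delta)_+/\delta.$$
Take the density proportional to $\exp(-\sum_jz_j)$ on $\{|u|\le1,\ z_j\ge\psi_j(u)\text{ for all }j\}$.

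Then $Z_j=\psi_j(U)+E_j$, where the $E_j$ are standard exponentials independent of each other and of $U$. Thus $V=I$. The density of $U$ is within a factor $e$ of the uniform density, so the matrix $E\psi(U)^{\otimes2}$ is diagonal with entries at least $c\delta^{(d+1)/2}$. It differs from $\Delta$ by a matrix of rank at most $d+1$. Consequently
$$\rho_k\ge c\delta^{(d+1)/2}\ge ck^{-(d+1)/(d-1)}.$$

### 3.4. Example 4: prescribed eigenvalues

Let $U$ be standard normal, let $u_j=(j-1/2)/k$, and put
$$\chi_j(u)=\chi\{k(u-u_j)\},\qquad b_j=ck^{-4}\chi_j''/f_U.$$
The $b_j$ have disjoint supports and are orthogonal to affine functions. For small $c$ they satisfy $|b_j''|\le1$, and $Eb_j(U)^2\ge c'k^{-5}$.

Set $Z_j=a_jb_j(U)+W_j$, where $a_j\in[0,1]$ and the $W_j$ are independent Laplace variables with density $e^{-|z|}/2$, independent of $U$. Up to a constant, minus the log-density is
$$\max_{s\in\{-1,1\}^k}\Big[\frac{u^2}2+\sum_js_j\{z_j-a_jb_j(u)\}\Big].$$
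Each function in brackets is convex, so the law is log-concave. Moreover $V=2I$ and $\Delta=\operatorname{diag}\{a_j^2Eb_j(U)^2\}$. By choosing the $a_j$, we can make the eigenvalues of $A$ any $k$ numbers in $[0,c''k^{-5}]$.

## 4. Final remarks

Theorem 2.2 is sharp up to constants except when $d=2$, where the power of the logarithm remains open. Some condition on the design is necessary: if the $Z_j$ are orthonormal nonlinear functions of $U$ plus small noise, arbitrarily many eigenvalues are close to one.

Theorem 2.4 concerns the linearised population recursion and does not account for sampling or smoothing error. Its lower bound uses $p=Q+2$ covariates. It applies to extrapolations of the update $T$, and not to methods that estimate $V$ separately.

## Appendix

**Proof of Proposition 2.1.** Put $\delta=\gamma_0-\gamma$. Taylor's formula gives
$$E(Y\mid X)=g_0(U_\gamma)+g_0'(U_\gamma)Z^\top\delta+O(|\delta|^2|Z|^2).$$
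Subtract the conditional expectation given $U_\gamma$. Since $X$ has all moments, (C3) yields
$$E(Y\mid X)-G_\gamma(U_\gamma)=g_0'(U)\{Z-m(U)\}^\top\delta+o_{L^2}(|\delta|).$$
The regressors converge in $L^2$ to $g_0'(U)Z$ for $\tilde T$, and to $g_0'(U)(1,U,Z^\top)^\top$ for $T$. The residual $Z-m(U)$ is orthogonal to all functions of $U$. The coefficients of the $Z$-block are therefore $\Sigma^{-1}V\delta+o(|\delta|)$ and $\Sigma_0^{-1}V\delta+o(|\delta|)$, respectively. ∎

**Proof of Theorem 2.2.** Part (ii) was proved in Sections 3.2 and 3.3. For part (i), all constants depend only on $d$. We use Prékopa's theorem that marginals of log-concave densities are log-concave, together with three known facts.

- **(F1)** A log-concave density on $\mathbb R^n$ with mean zero and identity covariance is at most $\exp(C_n-c_n|x|)$ (Kim & Samworth, 2016, Theorem 2).
- **(F2)** A convex body in the unit ball of $\mathbb R^{d+1}$ is within Hausdorff distance $CN^{-2/d}$ of a polytope with at most $N$ vertices (Bronshtein & Ivanov, 1975). Moving each vertex to its nearest point in the body makes the polytope inscribed and at most doubles the distance.
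- **(F3)** For a bounded open convex set $\Omega\subset\mathbb R^d$ and $x\in\Omega$, let $S_x=(\Omega-x)\cap(x-\Omega)$ and $v(x)=|S_x|/|\Omega|$. Then $|\{v\le s\}|\le Cs^{2/(d+1)}|\Omega|$ for all $s>0$ (Bárány & Larman, 1988; see also Bárány, 2007). For $d=1$ this is immediate.

The eigenvalues are unchanged by invertible affine changes of $U$ or of $Z$, and by adding an affine function of $U$ to $Z$. We may thus assume that $(U,Z)$ has mean zero and identity covariance. Then $A=E\,m(U)^{\otimes2}$, and
$$\sum_{j>k}\rho_j=\min_{\dim F\le k}E\operatorname{dist}^2\{m(U),F\},\tag{A1}$$
where $F$ ranges over linear subspaces.

*Step 1: tail bounds.* For a unit vector $\theta$, let $f_\theta(u,z)$ be the density of $(U,\theta^\top Z)$. By (F1),
$$f_\theta(u,z)\le Ce^{-c|u|-c|z|}.\tag{A2}$$
Hence $P[|\theta^\top\{Z-m(U)\}|\le s]\le Cs$. It follows that $V\succeq cI$, that is, $\rho_1\le1-c$.

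Put $\phi=C-\log f_U$, with $C$ so large that $\phi(u)\ge c|u|$. For $t\ge1$, let $\Omega_t$ be the set of interior points of the support of $U$ at which $\phi<t$. It is open and convex, and $|\Omega_t|\le Ct^d$.

For $u\in\Omega_t$, the conditional density $\pi_u$ of $\theta^\top Z$ satisfies $\pi_u(z)\le Ce^{t-c|z|}$. Suppose $0\le\pi\le\pi_u$ and $\int\pi=a>0$. Splitting the integral at $|z|=\{t+\log(e/a)\}/c$ gives
$$\int|z|\pi(z)\,dz\le Ca\{t+\log(e/a)\}.\tag{A3}$$
Taking $a=1$ and the supremum over $\theta$ gives
$$|m(u)|\le Ct\qquad(u\in\Omega_t).\tag{A4}$$

*Step 2: interpolation of $m$.* Let $u=\sum_j\lambda_ju_j$ be a convex combination of points of $\Omega_t$, and suppose that
$$\sum_j\lambda_j\phi(u_j)-\phi(u)\le\epsilon,\qquad 0<\epsilon\le1.$$
We claim that
$$\Big|m(u)-\sum_j\lambda_jm(u_j)\Big|\le C\epsilon\{t+\log(e/\epsilon)\}.\tag{A5}$$

We use the quantile interpolation of Henstock and Macbeath (1953). Fix $\theta$, let $q_j$ be the quantile function of $\pi_{u_j}$, and put $q=\sum_j\lambda_jq_j$. Log-concavity of $f_\theta$ and the arithmetic–geometric mean inequality give, on $(0,1)$,
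$$\pi_u(q)\ge e^{-\epsilon}\prod_j\pi_{u_j}(q_j)^{\lambda_j},\qquad q'=\sum_j\frac{\lambda_j}{\pi_{u_j}(q_j)}\ge\prod_j\pi_{u_j}(q_j)^{-\lambda_j}.$$
Hence $\pi_u(q)q'\ge e^{-\epsilon}$. The density $\nu$ with quantile function $q$ therefore satisfies $e^{-\epsilon}\nu\le\pi_u$. Its mean is $\bar\nu=\sum_j\lambda_j\theta^\top m(u_j)$.

The function $\pi=\pi_u-e^{-\epsilon}\nu$ lies between $0$ and $\pi_u$ and has mass $a=1-e^{-\epsilon}\le\epsilon$. Also
$$\theta^\top m(u)-\bar\nu=\int z\pi(z)\,dz-a\bar\nu.$$
By (A3) and (A4), this is at most $C\epsilon\{t+\log(e/\epsilon)\}$ in absolute value. The constant does not depend on $\theta$, so taking the supremum over $\theta$ proves (A5).

*Step 3: local approximation.* Apply the notation of (F3) to $\Omega=\Omega_t$. We show that for each $x\in\Omega$ and each integer $N\ge1$ there is a subspace $F$ of dimension at most $N$ with
$$\operatorname{dist}\{m(u),F\}\le Ct^2N^{-2/d}\log(eN)\qquad(u\in x+S_x/4).\tag{A6}$$

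Let $D$ be the closure of $S_x/2$, so that $x+D\subset\Omega$. By John's theorem, we can choose affine coordinates in which $x=0$ and $D$ lies between the balls of radii $1$ and $\sqrt d$. Put $\bar\phi=\phi/t$, which takes values in $[0,1]$ on $D$. The convex body
$$\hat D=\{(u,s):u\in D,\ \bar\phi(u)\le s\le3\}$$
has bounded diameter and contains the unit ball centred at $o=(0,2)$. By (F2), it contains a polytope with at most $N$ vertices $(u_j,s_j)$ and Hausdorff distance at most $\delta=CN^{-2/d}$.

If $3t\delta>1$, then (A6) follows from (A4) with $F=\{0\}$. Assume $3t\delta\le1$. Comparing support functions about $o$ shows that the polytope contains $o+(1-\delta)(\hat D-o)$. For $u\in D/2$, it therefore contains the point
$$\big(u,\ (1-\delta)\bar\phi\{u/(1-\delta)\}+2\delta\big).$$
Convexity of $\bar\phi$ on the segment from $u$ to $2u$ gives
$$(1-\delta)\bar\phi\{u/(1-\delta)\}\le(1-2\delta)\bar\phi(u)+\delta.$$
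Since $s_j\ge\bar\phi(u_j)$, we can write $u=\sum_j\lambda_ju_j$ with $\sum_j\lambda_j\phi(u_j)\le\phi(u)+3t\delta$. Now (A5) proves (A6), with $F$ the span of the $m(u_j)$.

*Step 4: covering a level set.* We use the covering argument of Ewald et al. (1970). Suppose $x+a/9=y+b/9$ with $a\in S_x$ and $b\in S_y$. For any $r\in S_y$,
$$x+\tfrac45r=\tfrac9{10}\big(y+\tfrac19b+\tfrac89r\big)+\tfrac1{10}(x-a)\in\Omega.$$
Thus, whenever $x+S_x/9$ meets $y+S_y/9$,
$$S_y\subset\tfrac54S_x\qquad\text{and}\qquad y\in x+S_x/4.\tag{A7}$$

Put $\alpha=(d-1)/(d+1)$. For $i\ge0$, consider the layer $\{2^{-i-1}<v\le2^{-i}\}$. By (F3), its volume is at most $C2^{-(1-\alpha)i}|\Omega|$.

Choose a maximal family of points $x$ in the layer for which the sets $x+S_x/9$ are disjoint. By (A7), the sets $x+S_x/4$ cover the layer, and each $x+S_x/9$ lies in $\{v\le C2^{-i}\}$. Each of these disjoint sets has volume at least $c2^{-i}|\Omega|$. By (F3), the family has at most $C2^{\alpha i}$ members.

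Apply (A6) with $N=N_i$ at each chosen point of the layers $0\le i\le J$, and use (A4) on the remaining layers. The sum $F$ of the resulting subspaces satisfies
$$\dim F\le C\sum_{i\le J}2^{\alpha i}N_i,\qquad \int_{\Omega_t}\operatorname{dist}^2(m,F)\,du\le Ct^{d+4}H,$$
where
$$H=\sum_{i\le J}2^{-(1-\alpha)i}N_i^{-4/d}\log^2(eN_i)+2^{-(1-\alpha)J}.$$

For an integer $K\ge2$, make the following choices. When $d\ge3$, fix $\beta$ with $d/(2d+2)<\beta<\alpha$, which is possible because $d>2$.

| $d$ | $J$ | $N_i$ | Order of $\dim F$, at most | Order of $H$, at most |
|---|---|---|---|---|
| $1$ | $\lceil4\log_2K\rceil$ | $\lceil K2^{-i/8}\rceil$ | $K$ | $K^{-4}\log^2K$ |
| $2$ | $\lceil3\log_2K\rceil$ | $\lceil K2^{-i/3}\rceil$ | $K\log K$ | $K^{-2}\log^3K$ |
| $\ge3$ | $\lceil\alpha^{-1}\log_2K\rceil$ | $\lceil2^{\beta(J-i)}\rceil$ | $K$ | $K^{-2/(d-1)}$ |

For $d=1$ the sum in $H$ is dominated by a geometric series in $i$. For $d=2$ each of its $J+1$ terms is $O(K^{-2}\log^2K)$. For $d\ge3$ it is dominated by a geometric series in $J-i$, since $4\beta/d>1-\alpha$.

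Put $r(k)=kR_d(k)$ for $k\ge1$ and $r(0)=1$. Choose $K$ as large as a dimension bound $k$ allows, and use $F=\{0\}$ for bounded $k$. We conclude that, for every $k\ge0$, some subspace of dimension at most $k$ satisfies
$$\int_{\Omega_t}\operatorname{dist}^2(m,F)\,du\le Ct^{d+4}r(k).\tag{A8}$$

*Step 5: summing over levels.* Fix $k\ge1$. For $t=1,2,\dots$, apply (A8) with $k_t=\lfloor k/(2t^2)\rfloor$, and let $F$ be the sum of the subspaces obtained. Then $\dim F\le k$. Also $r(k_t)\le Ct^8r(k)$, including when $k_t=0$.

On $\{t-1\le\phi<t\}$ we have $f_U\le Ce^{-t}$. By (A1),
$$\sum_{j>k}\rho_j\le Cr(k)\sum_{t\ge1}t^{d+12}e^{-t}\le CkR_d(k).$$
Hence $\rho_{2k}\le CR_d(k)$. Monotonicity of the eigenvalues and the bound $\rho_1\le1-c$ complete the proof. ∎

**Proof of Corollary 2.3.** (a) Let $P_w$ and $P_g$ be the laws obtained by weighting the design by $w(U)$ and by $g_0'(U)^2$, and normalising. The law $P_w$ is log-concave, and $dP_g/dP_w\le B$. Neither weighting changes the conditional law of $Z$ given $U$.

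Choose coordinates, as in the previous proof, in which $(U,Z)$ has mean zero and identity covariance under $P_w$. Divide $\Sigma_0$ and $V$ by $Eg_0'(U)^2$. Since $L$ is the least squares fit under $P_g$,
$$\Sigma_0-V\preceq E_g\,m(U)^{\otimes2}\preceq B\,E_w\,m(U)^{\otimes2}.$$
By (A2), $P_g[|\theta^\top\{Z-m(U)\}|\le s]\le CBs$ for every unit vector $\theta$. Hence $V\succeq cB^{-2}I$.

The eigenvalues of $V^{-1}(\Sigma_0-V)$ are $\rho_k/(1-\rho_k)$. The first claim now follows from Theorem 2.2 applied to $P_w$. The second follows by interlacing, because $\Sigma-\Sigma_0=E[g_0'(U)^2L(U)^{\otimes2}]$ has rank at most two.

(b) Centre and rotate $X$ so that $X=(U,Z)$, where the $d$ linear forms are functions of $U\in\mathbb R^d$. Conditional independence gives $E(X\mid Y)=E\{E(X\mid U)\mid Y\}$. Therefore
$$\operatorname{Cov}\{E(X\mid Y)\}\preceq\operatorname{Cov}\{E(X\mid U)\}=\operatorname{diag}(I_d,A),$$
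and Theorem 2.2 applies. ∎

**Proof of Theorem 2.4.** The matrix $A$ is self-adjoint for the inner product defined by $V$. For the upper bound we use the standard device for superlinear convergence of conjugate gradients (Winther, 1980). The polynomial
$$P(x)=\prod_{j\le Q}\frac{x-\rho_j}{1-\rho_j}$$
vanishes at the first $Q$ eigenvalues. At every other eigenvalue its absolute value is at most $\prod_{j\le Q}\rho_j/(1-\rho_j)$. Corollary 2.3 and $Q!\ge(Q/e)^Q$ give the bound.

For the lower bound, use Example 3.4 with $k=Q+1$ and eigenvalues $x_j=j\eta/Q$, $0\le j\le Q$, where $\eta=cQ^{-5}$. If $\deg P\le Q$ and $P(1)=1$, Lagrange interpolation gives
$$1\le\max_j|P(x_j)|\sum_{j=0}^Q\frac{(Q/\eta)^Q}{j!\,(Q-j)!}\le\max_j|P(x_j)|\Big(\frac{2e}{\eta}\Big)^Q.$$
Take the initial error to be the sum of a $V$-orthonormal basis of eigenvectors. This gives
$$\mathcal E_Q\ge(Q+1)^{-1/2}\Big(\frac{\eta}{2e}\Big)^Q,$$
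which is the stated lower bound after decreasing $c$.

The two bounds imply $\log\mathcal E_Q=-(5+o(1))Q\log Q$. Solving $\mathcal E_Q\le M^{-1/2}$ gives the number of rounds. ∎
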